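# Sparsity Alone Breaks the $1/\varepsilon$ Evaluation Barrier for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero within distance $R$ of the starting point. Suppose that each equation contains at most $d$ unknowns and each unknown occurs in at most $d$ equations. The map may be nonsmooth and its sparsity pattern may be unknown. For fixed $d$ and every $\alpha>4d/(4d+1)$, we prove that a deterministic derivative-free method reaches $\|\Omega(z)\|\le\varepsilon$ with $O((LR/\varepsilon)^{\alpha}\ln^3 2n)$ evaluations. Without sparsity the optimal exponent is $1$. If the zero lies in a given closed convex set and the output must lie there too, the exponent is $2\alpha$, against $2$ for hyperplane projection methods. For strongly monotone variational inequalities, the condition number $\kappa$ is replaced by $\kappa^\alpha\ln^3 2n$. Only evaluations are counted: the method may evaluate at infeasible points, and its arithmetic cost is not bounded.

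*Keywords.* derivative-free method, monotone equations, convex constraints, sparsity, inertial step, evaluation complexity

## 1. Introduction

We study the problem

$$\Omega(z)=0,\qquad z\in Q, \tag{1}$$

where $\Omega:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz and $Q$ is closed and convex. We also study the variational inequality

$$z^*\in Q,\qquad \langle\Omega(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in Q. \tag{2}$$

Large nonsmooth instances of (1) are usually treated with the hyperplane projection of Solodov and Svaiter [2]. Zhang and Zhou [3] combined it with a spectral step, and Awwal et al. [1] computed that step from inertial points. Such methods are compared by counting evaluations of $\Omega$. In all ten test problems of [1], an equation contains at most three of up to $10^5$ unknowns. It is natural to ask whether such sparsity lowers the number of evaluations needed in the worst case.

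For general maps, let $R$ bound the initial distance to a solution. When $Q=\mathbb R^n$, anchored methods reach $\|\Omega(z)\|\le\varepsilon$ with $O(LR/\varepsilon)$ evaluations; see Diakonikolas [4] and Yoon and Ryu [5]. No deterministic method does better once $n$ exceeds a multiple of $LR/\varepsilon$, even with unlimited computation [5, 6]. For $\mu$-strongly monotone maps the optimal order is $\kappa\ln(R/\varepsilon)$, where $\kappa=L/\mu$ [7]. For (1) with a constraint, the usual distance estimate (inequality (18) of [1], with steps of order $1/L$) gives $O((LR/\varepsilon)^2)$. Faster rates for (2) do not transfer directly, because a solution of (2) need not be a zero.

The known ways to use sparsity need further assumptions. Curtis, Powell and Reid [8] estimate a sparse Jacobian from a few evaluations, and higher-order methods improve on $1/\varepsilon$ [9, 10], but both rely on smoothness. Hochbaum and Shanthikumar [11] treat separable convex minimization. Dong et al. [12] treat nonsmooth sums in which every term is convex, depends on a known set of variables and has its own oracle. They count calls to individual terms, and their bound is nearly linear in the total size of the terms.

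Call a map *$d$-sparse* if each component depends on at most $d$ variables and each variable enters at most $d$ components. For $d$-sparse $\Omega$ and any $\alpha\in(\frac{4d}{4d+1},1)$ we prove the following bounds, with constants depending only on $d$ and $\alpha$.

| Task | General maps | $d$-sparse maps |
|---|---|---|
| (2), strongly monotone, distance $\varepsilon$ | $\kappa\ln(R/\varepsilon)$ | $\kappa^\alpha\ln^3(2n)\ln(R/\varepsilon)$ |
| (1), $Q=\mathbb R^n$, residual $\varepsilon$ | $LR/\varepsilon$ | $(LR/\varepsilon)^\alpha\ln^3(2n)$ |
| (1), any $Q$, residual $\varepsilon$ | $(LR/\varepsilon)^2$ | $(LR/\varepsilon)^{2\alpha}\ln^3(2n)$ |

We assume no differentiability, no knowledge of the pattern and no splitting into monotone pieces. To our knowledge, these exponents have not previously been lowered under sparsity alone.

## 2. Motivation

Spectral parameters and ordinary inertia cannot give such a result. Consider the following example, which is essentially that of Park and Ryu [13]:

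$$\Omega_1(z)=z_1+z_n-2,\qquad \Omega_i(z)=z_i-z_{i-1}\quad(2\le i\le n).$$

It is monotone and $2$-sparse, with $L=2$ and zero $(1,\dots,1)$, so $R=\sqrt n$ from the origin. Suppose that a method stays in the span of the values it has seen, as the method of [1] does when $Q=\mathbb R^n$ and $z_{-1}=z_0=0$. After fewer than $n$ evaluations its last coordinate is zero. Hence $\sum_i\Omega_i(z)=-2$ and $\|\Omega(z)\|\ge LR/n$.

Our method leaves this span in order to predict the next value of $\Omega$. A preliminary grid determines every component approximately, but the remaining error can still have slope of order $L$. Averaging that error along suitable directions reduces its slope in those directions. Monotonicity shows that the averaging hardly changes $\Omega$, provided that $\langle\Omega(y+h)-\Omega(y-h),h\rangle$ is small for each direction $h$ used.

An inertial step with long memory makes this quantity small for differences of past averages. A component sees only a few variables, so these differences account for nearly all of the motion that it sees.

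Section 3 contains the algorithm and its analysis for (2). Section 4 treats (1), and Section 5 concludes. A martingale estimate is proved in Appendix A.

## 3. Algorithm (SIPM) and its Complexity Results

**Assumption 3.1.**

- *The set $Q\subset\mathbb R^n$ is known, nonempty, closed and convex.*
- *The map $\Omega$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and can be evaluated exactly at any point.*
- *For some known map $G$, the difference $\Omega-G$ is $d$-sparse. Its pattern need not be known.*
- *The problem considered has a solution $z^*$ within distance $R$ of a given point $z_0$. The numbers $d,L,R$ are known.*

The main case is $G=0$. Allowing $G$ accommodates penalty and regularization terms.

In this section we solve (2), and $\Omega$ is also $\mu$-strongly monotone with $\mu$ known. After translation and scaling, $z_0=0$, $R=L=1$ and $\mu=1/\kappa$. Put $X=\{z\in Q:\|z\|\le1\}$. A map with all these properties is called *admissible*.

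Fix integers $K\ge8d$ and $r\ge8K^3$, and set

$$T=r^K,\quad J=2rK,\quad \omega=T^{-1/(4d)},\quad \rho=\frac{\omega}{2r},\quad \sigma=T^{-2},\quad w_j=\frac{\omega}{j},\quad W_t=\sum_{j=1}^t w_j .$$

Since $\omega\le r^{-2}$,

$$\omega\le W_T\le J\omega\le\tfrac14,\qquad \delta:=J^3\omega^2\le1. \tag{3}$$

Throughout, $C$ denotes constants depending only on $d$ and $K$.

A *block* is a subset of $\{1,\dots,T\}$ of the form $\{(i-1)r^l+1,\dots,ir^l\}$. A block $I$ with $l\ge1$ splits into $r$ consecutive blocks $I_1,\dots,I_r$. For a sequence $x=(x_s)$ define

$$Z_{I,j}(x)=\frac{r}{|I|}\Big(\sum_{s\in I_{j+1}}x_s-\sum_{s\in I_j}x_s\Big),\qquad 1\le j<r .$$

Let $\mathcal D_t$ consist of the pairs $k=(I,j)$ such that $t\in I_{j'}$ for some $j'\ge j+3$. Thus $\mathcal D_0=\mathcal D_{T+1}=\emptyset$ and $|\mathcal D_t|\le J/2$. If $k=(I,j)\in\mathcal D_t\cup\mathcal D_{t+1}$, then $t$ lies in $I$ and comes after $I_{j+1}$. Therefore

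$$Z_k(x)=\sum_{s<t}a_sx_s,\qquad \sum_{s<t}a_s=0,\qquad |a_s|\le\frac r{t-s}. \tag{4}$$

---

**Algorithm 1: Sparse Inertial Probing Method (SIPM)**

**Input:** A finite set $V\subset X$ such that the open $\sigma$-balls around its points cover $X$. A family of at most $C\ln 2n$ colourings $\chi:\{1,\dots,n\}\to\{1,\dots,2d\}$ such that every set of at most $2d$ indices is coloured injectively by one of them.

**Step 0:** For $\lambda=2,1,\frac12,\dots$, ending with the first value not exceeding $(nT)^{-1/2}$, let $S_\lambda$ be the set of multiples of $\lambda/\lceil\omega^{-4}\rceil$ in $[-\lambda,\lambda]$. For every colouring $\chi$ and every $g\in S_\lambda^{2d}$ with at most $d$ nonzero entries, evaluate $\Omega$ at $(g_{\chi(1)},\dots,g_{\chi(n)})$. Set $t=0$.

**Step 1:** Choose a forecast $v_t\in V$ by the rule in Remark 3.2.

**Step 2:** Define the inertial point $y_t$ by the linear equation

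$$y_t=v_t-\sum_{s=0}^{t-1}w_{t-s}(y_t-y_s). \tag{5}$$

**Step 3:** Evaluate $\Omega$ at $y_t$ and at $y_t\pm\omega\rho Z_k(v)$ for all $k\in\mathcal D_t\cup\mathcal D_{t+1}$.

**Step 4:** If $t<T$, increase $t$ and go to Step 1. Otherwise return $\bar y=\frac1{T+1}\sum_{t=0}^Ty_t$.

---

**Remark 3.2.** A *record* lists the forecasts and evaluations made so far on some admissible map. For a complete record, let $U$ be the supremum of $\|\bar y-z^*\|^2$ over the admissible maps consistent with it. For an incomplete record $\mathcal R$, define

$$U(\mathcal R)=\min_{v\in V}\ \sup_{\mathcal R'}U(\mathcal R'),$$

where $\mathcal R'$ ranges over the records extending $\mathcal R$ by one round with forecast $v$. Step 1 chooses a minimizing $v$, which requires no evaluation. The value of $U$ never increases during a run, so the final squared error is at most the value of $U$ after Step 0.

**Remark 3.3.** A random colouring is injective on a given set of at most $2d$ indices with probability at least $(2d)!/(2d)^{2d}$. The required family therefore exists by a union bound. Since $\omega^{-4d}=T$, the number of evaluations is at most

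$$CT\ln(2n)\ln(2nT)+(T+1)(2J+1)\le Cr^{K+1}\ln^2 2n. \tag{6}$$

Also, $y_t$ is a convex combination of $v_0,\dots,v_t$, so $\bar y\in Q$.

**Remark 3.4.** Several tools below are borrowed. The use of Brouwer's theorem follows the calibrated forecasts of Kakade and Foster [14]. Bounding regret through prediction errors is in the spirit of Rakhlin and Sridharan [15]. Lemma 3.6(a) rests on the averaging argument behind the transportation formula of [16]. The appendix uses the determinant estimate of Lai and Wei [17] and the moment argument of Khas'minskii [18].

For a set $N$ of indices, $x^N$ denotes $x$ with the entries outside $N$ replaced by zero.

**Lemma 3.5.** *Let two admissible maps $\Omega,\Psi$ agree at the points of Step 0, and let $e=\Omega-\Psi$. Then each $e_i$ depends only on a set $N_i$ of at most $2d$ variables, each variable belongs to at most $2d$ of these sets, and*

$$|e_i(x)|\le C\omega^4\max\{\|x^{N_i}\|_\infty,(nT)^{-1/2}\}\qquad\text{if }\|x^{N_i}\|_\infty\le2. \tag{7}$$

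*Proof.* Let $f=\Omega_i-G_i$ and $f'=\Psi_i-G_i$ depend on the sets $N$ and $N'$, and put $N_i=N\cup N'$. The sparsity statements follow.

Let $x\in S_\lambda^n$. Each of $x^N,x^{N'},x^{N\cap N'}$ agrees on $N_i$ with a point of Step 0, so $f=f'$ at these three points. Hence

$$f(x)=f'(x^N)=f'(x^{N\cap N'})=f(x^{N\cap N'})=f(x^{N'})=f'(x).$$

Thus $e_i$ vanishes on every $S_\lambda^n$. For general $x$, round $x^{N_i}$ to the grid with the smallest listed $\lambda\ge\|x^{N_i}\|_\infty$. Since $e_i$ is $2$-Lipschitz, (7) follows. □

**Lemma 3.6.** *Let $\Omega$ be monotone and $1$-Lipschitz on $\mathbb R^n$, and let $y\in\mathbb R^n$.*

*(a) If $\xi$ is a bounded random vector with mean zero, then*
$$\|\mathbb E\,\Omega(y+\xi)-\Omega(y)\|^2\le4\,\mathbb E\langle\Omega(y+\xi),\xi\rangle .$$

*(b) Given $h_1,\dots,h_q$, let $\xi(u)=\frac1{2q}\sum_ku_kh_k$, with $u$ uniform on $[-1,1]^q$. Then*
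$$\|\mathbb E\,\Omega(y+\xi(u))-\Omega(y)\|^2\le2\sum_k\langle\Omega(y+h_k)-\Omega(y-h_k),h_k\rangle .$$

*Proof.* (a) Put $g=\mathbb E\,\Omega(y+\xi)-\Omega(y)$ and $x=y+g/2$. Then

$$0\le\mathbb E\langle\Omega(y+\xi)-\Omega(x),y+\xi-x\rangle=\mathbb E\langle\Omega(y+\xi),\xi\rangle-\tfrac12\langle g+\Omega(y)-\Omega(x),g\rangle .$$

The last inner product is at least $\|g\|^2/2$.

(b) Given $u$, choose an index $k$ and a sign $\pm$ with probability $(1\pm u_k)/(2q)$, and set $\zeta=\pm h_k$. Then $\mathbb E[\zeta\mid u]=2\xi$ and $\mathbb E[\xi\mid k,\pm]=\zeta/(6q)$. Averaging $\langle\Omega(y+\xi)-\Omega(y+\zeta),\xi-\zeta\rangle\ge0$ gives

$$\mathbb E\langle\Omega(y+\xi),\xi\rangle\le\Big(1-\frac1{6q}\Big)\frac1{2q}\sum_k\langle\Omega(y+h_k)-\Omega(y-h_k),h_k\rangle .$$

Every summand is nonnegative, and (a) applies. □

The next quantity measures the part of a step that the directions in $\mathcal D_t$ fail to explain:

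$$\mathcal K_t(x,\tau)=\min\Big\{\tau^2,\ \min_\beta\Big(\big\|x_t-x_{t-1}-\sum_{k\in\mathcal D_t}\beta_kZ_k(x)\big\|^2+\tau^2\|\beta\|^2\Big)\Big\}.$$

It is nondecreasing in $\tau\ge0$. Put $p=1+4d/K$, so that $1<p\le3/2$ and $\omega^{1-p}=r$.

**Lemma 3.7.** *Let $m_0,\dots,m_T$ be a martingale in the unit ball of $\mathbb R^n$, on a finite probability space. Put $a_t^N=\max_{s\le t}\|m_s^N\|_\infty$. There are random variables $Y_1,\dots,Y_n\ge0$ with $\mathbb E\sum_jY_j\le CJ\delta^{2-p}\ln2n$ such that, simultaneously for all sets $N$ with $|N|\le2d$,*

$$\sum_{t=1}^T\mathcal K_t(m^N,\delta a_t^N)\le\sum_{j\in N}Y_j .$$

The proof is in Appendix A. The uniformity in $N$ is what permits an unknown pattern.

**Lemma 3.8.** *For every admissible map, the output of Algorithm 1 satisfies*

$$\|\bar y-z^*\|^2\le C\kappa\, r^3\,T^{-1-1/(4d)}\sqrt{\ln2n}. \tag{8}$$

*Proof.* Fix the record $\mathcal R_0$ obtained in Step 0 and a number $U_0<U(\mathcal R_0)$. By Remark 3.2, it suffices to bound $U_0$ by the right side of (8).

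If an incomplete record has $U>U_0$, then for every forecast it has an extension with $U>U_0$. Choosing these extensions successively gives a finite tree whose leaves are indexed by $(v_0,\dots,v_T)\in V^{T+1}$. At each leaf choose a consistent admissible map $\Omega$, with solution $z^*$, such that $\|\bar y-z^*\|^2>U_0$. Let $\mathcal F_t$ be generated by $v_0,\dots,v_{t-1}$. The values observed in round $t$ are $\mathcal F_{t+1}$-measurable.

***Claim 1:*** *There is a probability measure on the leaves for which $m_t=\mathbb E[z^*\mid\mathcal F_t]$ satisfies $\|v_t-m_t\|<\sigma$ almost surely, for $0\le t\le T$.*

Take a continuous partition of unity $(\pi_v)_{v\in V}$ on $X$ with $\pi_v(x)=0$ when $\|x-v\|\ge\sigma$. Work backward from the leaves. At a given node, let $\zeta_v\in X$ be the mean of $z^*$ already defined at its child $v$. By Brouwer's theorem, some $m\in X$ satisfies $m=\sum_v\pi_v(m)\zeta_v$. Use the numbers $\pi_v(m)$ as transition probabilities. This proves Claim 1.

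Put $\Delta_t=m_t-m_{t-1}$. Since $m_{T+1}=z^*$,

$$\mathbb E\sum_{t=1}^{T+1}\|\Delta_t\|^2\le1. \tag{9}$$

For the rest of the proof, $y_t$ and $Z_k$ denote the vectors computed from $m$ in place of $v$, and $h_k=\omega\rho Z_k$. The symbol $\bar y$ still denotes the actual output. Each point $x\in\{y_s,\,y_s\pm h_k\}$ of round $s$ is within $2\sigma$ of a point actually evaluated. Thus $\Omega(x)$ is within $2\sigma$ of an $\mathcal F_{s+1}$-measurable vector, and

$$|\mathbb E\langle\Omega(x),m_t-z^*\rangle|\le4\sigma\qquad(t>s). \tag{10}$$

Write $F_t=\Omega(y_t)$ and define

$$\gamma_t=\mathbb E\langle F_t,m_t-z^*\rangle,\qquad g_t=\mathbb E\langle F_t,y_t-z^*\rangle,\qquad B_{st}=\mathbb E\langle F_s-F_t,y_s-y_t\rangle,$$

$$D_t=g_t+\sum_{s<t}w_{t-s}B_{st},\qquad P_t=\sum_{u<s<t}w_{t-s}w_{t-u}B_{us},\qquad D=\sum_{t=0}^TD_t .$$

Here $B_{st}\ge0$. Since $y_t\in Q$, also $g_t\ge\mu\,\mathbb E\|y_t-z^*\|^2$.

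***Claim 2:*** *$D\le\frac43\sum_t\gamma_t+C\omega$ and $\sum_tP_t\le D$.*

Equation (5) gives the two identities

$$D_t=\gamma_t+\sum_{s<t}w_{t-s}\,\mathbb E\langle F_s,y_s-y_t\rangle, \tag{11}$$

$$(1+W_t)(y_s-y_t)=y_s-m_t+\sum_{u<t}w_{t-u}(y_s-y_u).$$

Insert the second into the first, symmetrize the double sum and use (10). This yields

$$D_t\le\gamma_t+\sum_{s<t}w_{t-s}g_s+P_t+C\sigma .$$

Since $w_{t-u}\le w_{s-u}$ for $u<s<t$,

$$\sum_{s<t}w_{t-s}g_s+P_t\le\sum_{s<t}w_{t-s}D_s .$$

The sum of the right side over $t$ is at most $W_TD\le D/4$. As $T\sigma\le\omega$, Claim 2 follows.

***Claim 3:*** *Let $b_{t,k}=\frac12\langle\Omega(y_t+h_k)-\Omega(y_t-h_k),h_k\rangle$ and $b_t=\sum_{k\in\mathcal D_t\cup\mathcal D_{t+1}}b_{t,k}$. Then*
$$\sum_t\mathbb E\,b_t\le CJ\omega(D+\omega).$$

Fix $t$ and $k$. Substituting $m_s=(1+W_s)y_s-\sum_{u<s}w_{s-u}y_u$ in (4) gives $Z_k=\sum_{u<t}c_uy_u$. The $c_u$ are deterministic, their sum is zero, and

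$$|c_u|\le\frac{r(1+W_T)}{t-u}+\sum_{u<s<t}\frac{r\omega}{(t-s)(s-u)}\le\frac{r(1+3W_T)}{t-u}.$$

Hence $\rho|c_u|\le w_{t-u}$, and the weights $\nu_s^\pm=w_{t-s}\pm\rho c_s$ are nonnegative with sum $W_t$. The points $x^\pm=y_t\pm h_k$ are convex combinations of $m_t,y_0,\dots,y_{t-1}$, so they lie in $Q$. Monotonicity and (2) now give

$$\begin{aligned}0&\le\langle\Omega(x^\pm),x^\pm-z^*\rangle+\sum_{s<t}\nu_s^\pm\langle\Omega(x^\pm)-F_s,x^\pm-y_s\rangle\\
&=\big\langle\Omega(x^\pm),\,m_t-z^*\mp(\omega^{-1}-1-W_t)h_k\big\rangle+\sum_{s<t}\nu_s^\pm\langle F_s,y_s-x^\pm\rangle .\end{aligned}$$

Put $\bar F=\frac12(\Omega(x^+)+\Omega(x^-))$. Average over the two signs and use $\omega^{-1}-1-W_t\ge1/(2\omega)$:

$$\frac{b_{t,k}}{2\omega}\le\langle\bar F,m_t-z^*\rangle+\sum_{s<t}w_{t-s}\langle F_s,y_s-y_t\rangle-\omega\rho^2\Big\langle\sum_sc_sF_s,\sum_uc_uy_u\Big\rangle .$$

Because $\sum_sc_s=0$, the last term, including its sign, equals $\omega\rho^2\sum_{u<s}c_uc_s\langle F_s-F_u,y_s-y_u\rangle$. Its expectation is at most $P_t$. By (11),

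$$\frac{\mathbb E\,b_{t,k}}{2\omega}\le D_t+P_t+\mathbb E\langle\bar F-F_t,m_t-z^*\rangle .$$

Lemma 3.6(a) gives $\|\bar F-F_t\|^2\le4b_{t,k}$. By (10), the last expectation is therefore at most

$$\mathbb E\big[2\sqrt{b_{t,k}}\,\|\Delta_{t+1}\|\big]+8\sigma\le\frac{\mathbb E\,b_{t,k}}{4\omega}+4\omega\,\mathbb E\|\Delta_{t+1}\|^2+8\sigma .$$

Absorb the first term on the left and sum over $k$ and $t$. Claim 2 and (9) then give Claim 3.

***Claim 4:*** *With $\dot y_t=y_t-y_{t-1}$, one has $\mathbb E\sum_{t=1}^T\|\dot y_t-\Delta_t\|^2\le16J^2\omega^2$.*

By (5), $y_t-m_t=-\sum_{u=1}^t(W_t-W_{t-u})\dot y_u$. Consequently

$$\dot y_t-\Delta_t=-W_t\dot y_t+\sum_{u=1}^{t-1}(w_{t-u}-w_t)\dot y_u .$$

Young's convolution inequality gives $\|\dot y-\Delta\|_{\ell^2}\le2W_T\|\dot y\|_{\ell^2}$. Since $2W_T\le\frac12$, it follows that $\|\dot y-\Delta\|_{\ell^2}\le4W_T\|\Delta\|_{\ell^2}$. Now use (3) and (9).

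***Claim 5:*** *$\sum_t\gamma_t\le C\big(\sum_t\mathbb E\,b_t+r^6\omega^2\ln2n\big)^{1/2}$.*

Fix one admissible map $\Psi$ consistent with $\mathcal R_0$, and put $e=\Omega-\Psi$. Lemma 3.5 applies at every leaf, with sets $N_i$ that may depend on the leaf.

For a given $t\ge1$, form $\xi(u)$ as in Lemma 3.6(b) from the $q=|\mathcal D_t|$ vectors $h_k$, $k\in\mathcal D_t$. If $q=0$, take $\xi=0$. Let $\widehat f(y)$ denote the average of $f(y+\xi(u))$ over $u\in[-1,1]^q$. Define the prediction errors

$$E_0=F_0-\Psi(y_0),\qquad E_t=F_t-F_{t-1}-\big(\widehat\Psi(y_t)-\widehat\Psi(y_{t-1})\big).$$

The terms containing $\Psi$ are $\mathcal F_t$-measurable. Thus (10) gives $\gamma_t\le\mathbb E\|E_t\|\|\Delta_{t+1}\|+C\sigma$, and (9) yields

$$\sum_t\gamma_t\le\Big(\sum_t\mathbb E\|E_t\|^2\Big)^{1/2}+C\omega. \tag{12}$$

By (7), $\|E_0\|\le C\omega^4$. The directions in $\mathcal D_t$ occur in both $b_{t-1}$ and $b_t$. Applying Lemma 3.6(b) at $y_{t-1}$ and at $y_t$ gives

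$$\|E_t\|^2\le C\big(b_{t-1}+b_t+\|\widehat e(y_t)-\widehat e(y_{t-1})\|^2\big). \tag{13}$$

Fix $i$, and write $N=N_i$, $a=a_t^N$ and $\theta=|\widehat e_i(y_t)-\widehat e_i(y_{t-1})|$. For $\|u\|_\infty\le2$, the entries in $N$ of $y_t+\xi(u)$ and $y_{t-1}+\xi(u)$ are at most $2a$ in absolute value. If $a<(nT)^{-1/2}$, then (7) gives $\theta^2\le C\omega^8/(nT)$. Otherwise (7) gives

$$\theta\le C\omega^4a\le C\delta a. \tag{14}$$

In this second case take any $\beta$. Then $\sum_k\beta_kZ_k=\xi(u')$, where $u'=4qr\omega^{-2}\beta$ and $\omega^4\|u'\|_1\le\delta\|\beta\|$. The uniform densities on the cube and on its translate by $u'$ have $L^1$ distance at most $\|u'\|_1$. If $\|u'\|_1\le1$, then (7) gives

$$\Big|\widehat e_i\Big(y_{t-1}+\sum_k\beta_kZ_k\Big)-\widehat e_i(y_{t-1})\Big|\le C\omega^4a\|u'\|_1\le C\delta a\|\beta\| .$$

Since $\widehat e_i$ is $2$-Lipschitz and depends only on the variables in $N$,

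$$\theta\le2\Big\|\Big(\dot y_t-\sum_k\beta_kZ_k\Big)^N\Big\|+C\delta a\|\beta\| .$$

If $\|u'\|_1>1$, the same bound follows from the first inequality of (14). Minimizing over $\beta$ and using (14), we obtain in all cases

$$\theta^2\le C\Big(\|(\dot y_t-\Delta_t)^N\|^2+\mathcal K_t(m^N,\delta a_t^N)+\frac{\omega^8}{nT}\Big).$$

Sum over $i$ and $t$. Each variable lies in at most $2d$ sets $N_i$, so Claim 4 and Lemma 3.7 bound the expected total by

$$C\big(J^2\omega^2+J\delta^{2-p}\ln2n+\omega^8\big)\le Cr^6\omega^2\ln2n .$$

Here we used $J\delta^{2-p}\le J^4r^2\omega^2$. Together with (12) and (13), this proves Claim 5.

Claims 2, 3 and 5 give $D^2\le C(r\omega D+r^6\omega^2\ln2n)$. Hence $D\le Cr^3\omega\sqrt{\ln2n}$. The output $\bar y$ is within $\sigma$ of the mean of the $y_t$, so

$$U_0<\mathbb E\|\bar y-z^*\|^2\le\frac{2\kappa D}{T+1}+2\sigma^2 .$$

This proves (8). □

**Theorem 3.9.** *Let $d\ge1$ and $\frac{4d}{4d+1}<\alpha<1$. Suppose that Assumption 3.1 holds for problem (2) and that $\Omega$ is $\mu$-strongly monotone with $\mu$ known. For $0<\varepsilon\le R/2$, a deterministic method finds $z\in Q$ with $\|z-z^*\|\le\varepsilon$ using at most*

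$$C_{d,\alpha}\,(L/\mu)^\alpha\,\ln^3(2n)\,\ln(R/\varepsilon)$$

*evaluations of $\Omega$.*

*Proof.* Choose $K\ge8d$ so large that $K'=K(1+\frac1{4d})-3$ satisfies $(K+1)/K'\le\alpha$. The right side of (8) equals $C\kappa r^{-K'}\sqrt{\ln2n}$. Take the least integer $r\ge8K^3$ that makes it at most $1/4$. Then $r^{K+1}\le C(\kappa\sqrt{\ln2n})^\alpha$.

By (6), one run halves the bound on the distance to $z^*$ at a cost of at most $C\kappa^\alpha\ln^32n$ evaluations. Perform $\lceil\log_2(R/\varepsilon)\rceil$ runs, each starting from the previous output. □

## 4. Equations with Convex Constraints and Test Problems

**Theorem 4.1.** *Let $\frac{4d}{4d+1}<\alpha<1$ and $0<\varepsilon\le LR$, and suppose that Assumption 3.1 holds for problem (1). A deterministic method finds $z\in Q$ with $\|\Omega(z)\|\le\varepsilon$ using at most*

*(i) $C_{d,\alpha}(LR/\varepsilon)^{\alpha}\ln^32n$ evaluations if $Q=\mathbb R^n$;*

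*(ii) $C_{d,\alpha}(LR/\varepsilon)^{2\alpha}\ln^32n$ evaluations for any closed convex $Q$.*

*Proof.* Let $\Gamma_Q$ be the projection onto $Q$, and put $\Phi(z)=\Omega(z)+L(z-\Gamma_Q(z))$. This map is monotone and $2L$-Lipschitz, and $\Phi(z^*)=0$. For $0<\mu\le L$, let $z_\mu$ be the unique zero of $\Phi(z)+\mu(z-z_0)$ in $\mathbb R^n$. Monotonicity gives $\langle z_\mu-z_0,z_\mu-z^*\rangle\le0$. Hence

$$\|z_\mu-z_0\|\le R,\qquad\|z_\mu-z^*\|\le R,\qquad\|\Phi(z_\mu)\|\le\mu R .$$

The added terms are known and can be included in $G$. Thus Theorem 3.9, with feasible set $\mathbb R^n$ and Lipschitz constant $3L$, approximates $z_\mu$.

(i) Here $\Phi=\Omega$. Take $\mu=\varepsilon/(2R)$ and return a point within $\varepsilon/(2L)$ of $z_\mu$.

(ii) Take $\mu=\varepsilon^2/(16LR^2)$ and let $s=\|z_\mu-\Gamma_Q(z_\mu)\|$. Since $z^*\in Q$,

$$Ls^2\le\langle\Phi(z_\mu),z_\mu-z^*\rangle\le\mu R^2 .$$

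Therefore $Ls\le\varepsilon/4$ and $\|\Omega(\Gamma_Q(z_\mu))\|\le\mu R+2Ls\le9\varepsilon/16$. Compute a point within $\varepsilon/(4L)$ of $z_\mu$ and return its projection onto $Q$.

In both cases, using Theorem 3.9 with a slightly smaller exponent absorbs the logarithm of the accuracy. □

**Remark 4.2.** All ten test maps of [1] are $3$-sparse. Problems 5.3, 5.6 and 5.10 there, and Problem 5.5 for $n\ge8$, are also monotone and Lipschitz on the whole space, as Assumption 3.1 requires. Theorem 4.1(i) covers the example of Section 2 as well, so it separates general deterministic methods from span methods already for $d=2$. Taking $Q=\mathbb R^n_+$ in Theorem 3.9 covers sparse, Lipschitz, strongly monotone complementarity problems. We report no numerical experiments, because the rule in Remark 3.2 is not practical to compute.

## 5. Conclusions

For every fixed level of sparsity, Lipschitz monotone systems can be solved with a smaller evaluation exponent than general systems allow, at the price of a factor $\ln^32n$. This holds for nonsmooth maps with unknown pattern. The exponent of hyperplane projection methods for equations with convex constraints is lowered as well.

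We do not claim that $4d/(4d+1)$ is the best exponent, and we have no efficient implementation of the forecast. The proof uses monotonicity between pairs of non-solutions, so the pseudomonotone setting of [1] is not covered.

## Appendix A

We use the following theorem of [19]. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(2x)\le c\,\Phi(x)$. For real martingale differences $\xi_i$, the quantities $\mathbb E\,\Phi(\max_k|\sum_{i\le k}\xi_i|)$ and $\mathbb E\,\Phi((\sum_i\xi_i^2)^{1/2})$ are comparable, with constants depending only on $c$.

For $1<q<2$, put $\phi_q(x)=\min\{x^2,x^q\}$. This function is comparable to $\psi^q$, where $\psi(x)=x^{2/q}$ on $[0,1]$ and $\psi$ continues along its tangent beyond $1$. Apply the theorem to $\Phi=\psi^q$. Doob's $L^q$ inequality for the submartingale $\psi(|\sum_{i\le k}\xi_i|)$ removes the maximum. Working coordinatewise, we obtain for martingale differences in dimension at most $2d$

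$$\mathbb E\,\phi_q\Big(\big\|\sum_i\xi_i\big\|\Big)\asymp\mathbb E\,\phi_q\Big(\big(\sum_i\|\xi_i\|^2\big)^{1/2}\Big), \tag{15}$$

with constants depending only on $d$ and $q$.

**Lemma A.1.** *Let $x$ be a martingale in dimension at most $2d$ on a finite probability space, with differences $\Delta_t$. For $\tau>0$ and every block $I$ with $\min I>s$,*

$$\mathbb E\Big[\sum_{t\in I}\mathcal K_t(x,\tau)\,\Big|\,\mathcal F_s\Big]\le C\tau^{2-p}\,\mathbb E\Big[\Big(\sum_{t\in I}\|\Delta_t\|^2\Big)^{p/2}\,\Big|\,\mathcal F_s\Big].$$

*Proof.* Work on an atom of $\mathcal F_s$. For a positive definite matrix $M$, write $|v|_M^2=v^\top M^{-1}v$ and $S_M(I)^2=\sum_{t\in I}|\Delta_t|_M^2$. Let $\Sigma_t^I$ be the sum of $Z_kZ_k^\top$ over those $k=(I',j)\in\mathcal D_t$ with $I'\subset I$.

Fix exponents $1<p_0<\dots<p_K=p$. We show by induction on $l$ that, if $|I|=r^l$ and $M$ is measurable before $I$ begins, then

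$$\mathbb E\sum_{t\in I}\min\{1,|\Delta_t|^2_{M+\Sigma_t^I}\}\le C\,\mathbb E\,\phi_{p_l}(S_M(I)). \tag{16}$$

The lemma follows on taking $M=\tau^2\mathrm{Id}$. Indeed, the inner minimum in the definition of $\mathcal K_t$ equals $\tau^2|\Delta_t|^2_{M+\Sigma}$, where $\Sigma=\sum_{k\in\mathcal D_t}Z_kZ_k^\top\succeq\Sigma_t^I$.

The case $l=0$ is immediate. For $l\ge1$, put $q=p_{l-1}$, $Z_j=Z_{I,j}(x)$ and

$$M_j=M+\sum_{i\le j-3}Z_iZ_i^\top .$$

For $t\in I_j$ we have $M+\Sigma_t^I=M_j+\Sigma_t^{I_j}$. By induction, the left side of (16) is at most $C\sum_j\mathbb E\,\phi_q(S_{M_j}(I_j))$. The terms $j=1$ and $j=r$ are each at most $\mathbb E\,\phi_{p_l}(S_M(I))$.

Write $Z_j=\sum_t\zeta_{j,t}\Delta_t$. The deterministic coefficients $\zeta_{j,t}$ lie in $[0,1]$ and vanish outside $I_j\cup I_{j+1}$. For $1<j<r$, they satisfy $\zeta_{j-1,t}+\zeta_{j,t}=1$ on $I_j$. Moreover, $M_j$ is measurable before $I_{j-1}$ begins. The triangle inequality and (15), applied after multiplication by $M_j^{-1/2}$, give

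$$\mathbb E\,\phi_q(S_{M_j}(I_j))\le C\,\mathbb E\big[\phi_q(|Z_{j-1}|_{M_j})+\phi_q(|Z_j|_{M_j})\big].$$

Since $M_j\succeq M_{j-1}$, it remains to bound $\mathbb E\sum_j\phi_q(u_j)$, where $u_j=|Z_j|_{M_j}$.

Restrict $j$ to one residue class modulo $3$, and let $A^2=\sum_j|Z_j|_M^2$ over that class. The matrix $M_j$ contains all earlier terms $Z_iZ_i^\top$ of the class. The rank-one determinant formula therefore gives

$$\sum_j\ln(1+u_j^2)\le2d\ln(1+A^2).$$

If $A\le1$, then $\sum_j\phi_q(u_j)\le A^2$. If $A>1$, then $u_j\le A$ implies $\phi_q(u_j)\le2A^q\ln(1+u_j^2)$. Since $q<p_l$, in both cases

$$\sum_j\phi_q(u_j)\le C\phi_{p_l}(A).$$

The $Z_j$ of one class involve disjoint time intervals, so they are themselves martingale differences. Two applications of (15) yield

$$\mathbb E\,\phi_{p_l}(A)\le C\,\mathbb E\,\phi_{p_l}\Big(\big|\sum_jZ_j\big|_M\Big)\le C\,\mathbb E\,\phi_{p_l}(S_M(I)).$$

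Adding the three classes proves (16). □

*Proof of Lemma 3.7.* For each coordinate $j$ define

$$q_{t,j}=\sum_{s=1}^t\mathbb E[(m_{s,j}-m_{s-1,j})^2\mid\mathcal F_{s-1}],\qquad A_{t,j}=\max\Big\{\max_{s\le t}|m_{s,j}|,\ q_{t,j}^{1/2}\Big\}.$$

Doob's inequality gives $\sum_j\mathbb E\,A_{T,j}^2\le5$.

Fix $\lambda\in2^{\mathbb Z}$. Multiply the $t$-th increment of coordinate $j$ by the predictable indicator $\mathbf 1\{q_{t,j}\le\lambda^2\}$. This gives a martingale $x$ in which every coordinate has total predictable quadratic variation at most $\lambda^2$. For $|N|\le2d$ put

$$c_t^{N,\lambda}=\mathcal K_t(x^N,\delta\lambda),\qquad c_0^{N,\lambda}=0 .$$

These variables are adapted and at most $\delta^2\lambda^2$. Every interval $\{s+1,\dots,T\}$ is a union of at most $J$ blocks. Lemma A.1 and Jensen's inequality give

$$\mathbb E\Big[\sum_{t\ge s}c_t^{N,\lambda}\,\Big|\,\mathcal F_s\Big]\le H_\lambda:=CJ\delta^{2-p}\lambda^2\qquad\text{for every }s .$$

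For an integer $k\ge1$, use $(\sum_tc_t)^k\le k!\sum_{t_1\le\dots\le t_k}c_{t_1}\cdots c_{t_k}$ and condition successively, starting with the last index. This gives

$$\mathbb E\Big[\Big(\sum_{t\ge s}c_t^{N,\lambda}\Big)^k\,\Big|\,\mathcal F_s\Big]\le k!\,H_\lambda^k .$$

There are at most $(n+1)^{2d}$ sets $N$. Taking $k=\lceil2d\ln(n+1)\rceil$, we obtain

$$\mathbb E\Big[\max_N\sum_{t\ge s}c_t^{N,\lambda}\,\Big|\,\mathcal F_s\Big]\le CH_\lambda\ln2n. \tag{17}$$

Let $s(j,\lambda)$ be the first time at which $A_{t,j}>\lambda/2$, or $T+1$ if there is none. Define

$$Y_j=\sum_{\lambda\in2^{\mathbb Z}}\ \max_N\sum_{t=s(j,\lambda)}^Tc_t^{N,\lambda}.$$

Applying (17) on each event $\{s(j,\lambda)=s\}$ gives

$$\mathbb E\,Y_j\le CJ\delta^{2-p}\ln(2n)\sum_\lambda\lambda^2\,\mathbb P(A_{T,j}>\lambda/2)\le CJ\delta^{2-p}\ln(2n)\,\mathbb E\,A_{T,j}^2 .$$

Summing over $j$ gives the stated bound on the expectation.

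Finally, fix $N$ and $t$ with $a_t^N>0$; the other terms vanish. Choose $j\in N$ maximizing $A_{t,j}$, and $\lambda$ with $\lambda/2<A_{t,j}\le\lambda$. Then $t\ge s(j,\lambda)$ and $a_t^N\le\lambda$. Moreover, $x^N$ agrees with $m^N$ up to time $t$. Hence $\mathcal K_t(m^N,\delta a_t^N)\le c_t^{N,\lambda}$. Summing over $t$ completes the proof. □
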